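# THE WORST-CASE TAIL OF THE UNIFORM DEVIATION OF A KERNEL DENSITY ESTIMATE AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $X_1,\dots,X_n$ be a random sample from an arbitrary distribution $F$ on the line, and let $f_n$ be the density estimate with kernel $k$ and bandwidth $a>0$. Its $r$th derivative, $r\ge0$, is

$$f_n^{(r)}(x)=(na^{r+1})^{-1}\sum_{i=1}^nK((x-X_i)/a),\qquad K=k^{(r)}.$$

Throughout, $K$ is right continuous and of bounded variation, tends to zero at $\pm\infty$, and is not identically zero. Let $\omega=\sup K-\inf K$, and let $V\ge2$ be the total variation of $K$ divided by $\omega$. Put

$$D_n=\frac{n^{1/2}a^{r+1}}{\omega}\sup_x|f_n^{(r)}(x)-Ef_n^{(r)}(x)|,\qquad T(\lambda)=\sup_{n,F}P_F\{D_n>\lambda\}.$$

Thus $T$, which does not depend on $a$, is the smallest tail bound valid for every sample size and every distribution.

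The convergence theorems of Schuster [13] rest on a bound for $T$, his Lemma 2.2. Following Nadaraya [11], he derived it from the inequality of Dvoretzky, Kiefer and Wolfowitz [5]. With Massart's constant [10] it reads

$$T(\lambda)\le2\exp(-2\lambda^2/V^2).$$

The theory of empirical processes has since removed $V$ from the exponent. The best bounds known to us follow from Talagrand [14] (see also [15], Section 2.14). They are $C(V)\lambda^2e^{-2\lambda^2}$ in general, and $C(V)\lambda e^{-2\lambda^2}$ when $K$ is a multiple of an indicator. Much smaller bounds hold at small bandwidths if the mass of short intervals is controlled [6], [9], but those depend on $F$.

We determine how far the improvement can be carried. In Section 2 we show that $T(\lambda)\le CV\lambda e^{-2\lambda^2}$ for $\lambda\ge1$, with $C$ universal. We also construct smooth kernels showing that, as a bound in terms of $V$ and $\lambda$, this is best possible up to a constant factor whenever it is less than one.

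For a given kernel the answer is governed by its jumps. Call a jump of $K$ *full* if its size is $\omega$. Let $J\in\{0,1,2\}$ be the number of directions, upward and downward, in which $K$ has a full jump. In Section 3 we prove that, for every $K$,

$$T(\lambda)=\lambda^{J-1+o(1)}e^{-2\lambda^2}\qquad(\lambda\to\infty).$$

The kernels of [13] are continuous, so for them the correct power of $\lambda$ is $-1$. The term $o(1)$ can be replaced by constant factors when $K$ has finitely many intervals of monotonicity. An example shows that for general continuous kernels it can tend to zero arbitrarily slowly.

In Section 4 we find the exact asymptotics for three classes of kernels. The first contains the normal, Cauchy and Epanechnikov densities, the second contains the exponential density, and the third consists of the rectangular kernel. In all three,

$$T(\lambda)\sim2P\{\chi_{J+1}>2\lambda\},$$

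where $\chi_d^2$ is chi-square with $d$ degrees of freedom. For a fourth class, which contains the first derivative of the normal density, the same holds without the factor 2.

Our upper bounds follow the plan of [14], in which the index set is cut into small pieces and those of less than maximal variance are discounted. For functions other than indicators, we gain a factor $\lambda^{-1}$ on each piece by splitting the sample (Lemma 2.2). The Brownian calculation in Lemma 4.2 is in the manner of Pickands [12].

**2. A bound in terms of the variation.** Since $F$ is arbitrary we take $a=1$. Put $G=(K-\inf K)/\omega$. For a function $L$ write $L_x(u)=L(x-u)$, and let

$$Fh=\int h\,dF,\qquad S_m(h)=\sum_{i\le m}(h(X_i)-Fh).$$

Then $D_n=n^{-1/2}\sup_x|S_n(G_x)|$. Let $h_x$ stand either for $G_x$ for all $x$, or for $1-G_x$ for all $x$. We call these choices the two *signs*. For finite $A\subset\mathbb R$ put

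$$q(A)=P_F\{\max_{x\in A}S_n(h_x)>\lambda n^{1/2}\}.$$

By right continuity, to bound $T(\lambda)$ it suffices to bound the sum of $q(A)$ over the two signs, uniformly in $n$, $F$ and $A$. As $D_n\le n^{1/2}$, we assume in all upper bounds that $1\le\lambda<n^{1/2}$. In this section $C$ denotes a universal constant, which may change from line to line.

Put $\theta=4\lambda n^{-1/2}<4$ and $\Lambda(h)=\log Fe^{\theta(h-Fh)}$. The function $H(p)=\log(1-p+pe^\theta)-p\theta$ has its maximum on $[0,1]$ at

$$p_\theta=\theta^{-1}-(e^\theta-1)^{-1}.$$

Here $\frac15\le p_\theta\le\frac12$, and $p_\theta\to\frac12$ as $\theta\to0$. Define $\gamma(\theta)$ by $H(p_\theta)=\theta^2(\frac18-\gamma(\theta))$. For fixed $p$, the second derivative of $H$ in $\theta$ is a Bernoulli variance, and it equals $\frac14$ for at most one $\theta$. Hence $\gamma$ is positive and continuous on $(0,4]$. For $0\le h\le1$ let

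$$\Delta(h)=F(h(1-h))+(Fh-p_\theta)^2+\gamma(\theta).$$

Since $\operatorname{Var}_Fh=Fh(1-Fh)-F(h(1-h))$,

$$\Delta(h)\le0.01\quad\text{implies}\quad\operatorname{Var}_Fh\ge0.08.\tag{1}$$

We begin with Hoeffding's lemma [8], keeping a remainder.

**Lemma 2.1.** *If $0\le h\le1$, then*

$$n\Lambda(h)\le2\lambda^2-\lambda^2\Delta(h)/8,\tag{2}$$

$$n\Lambda(h)\le2\lambda^2-8\lambda^2\theta^{-2}(1-e^{-\theta})^2(Fh-p_\theta)^2.\tag{3}$$

**Proof.** The function $e^{\theta y}+\frac12\theta^2y(1-y)$ is convex on $[0,1]$, so it lies below its chord. Integrating and taking logarithms gives

$$\Lambda(h)\le H(Fh)-\tfrac12e^{-4}\theta^2F(h(1-h)).$$

Also $H''(p)\le-(1-e^{-\theta})^2$, whence $H(p)\le H(p_\theta)-\frac12(1-e^{-\theta})^2(p-p_\theta)^2$. Now use $n\theta^2=16\lambda^2$ and $1-e^{-\theta}\ge\theta/5$. ∎

Given a function $0\le g\le1$, define the *tilt at $g$* by

$$dQ=e^{\theta(g-Fg)-\Lambda(g)}dF,\qquad Y=\theta S_n(g)-4\lambda^2.$$

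Then $e^{-\theta}\le dQ/dF\le e^\theta$. Writing $E_Q$ for expectation when the sample is drawn from $Q$, we have for every event $\Omega$

$$P_F(\Omega)=e^{n\Lambda(g)-4\lambda^2}E_Q(e^{-Y};\Omega).\tag{4}$$

We shall also use a consequence of the Berry–Esseen theorem. Let $\Sigma$ be a sum of $m$ independent copies of a variable with values in $[0,1]$ and variance $\sigma^2>0$. Let $\phi\ge0$ be integrable, with total variation $v(\phi)$. Then

$$\sup_yE\phi(y+\theta\Sigma)\le\frac{\int\phi}{\theta\sigma(2\pi m)^{1/2}}+\frac{v(\phi)}{\sigma m^{1/2}}.\tag{5}$$

**Lemma 2.2.** *Let $\Delta(g)\le0.01$, and let $U_m=\max_eS_m(e)$, where $e$ runs over a finite class of bounded functions. Then, for the tilt at $g$,*

$$E_Qe^{-|Y|+U_n}\le C\lambda^{-1}\max_{m\le n}E_Qe^{2U_m}.$$

**Proof.** Split the sample into two parts, each of size at least $n/3$, and let $U^{(1)},U^{(2)}$ be the corresponding maxima. Since $U_n\le U^{(1)}+U^{(2)}$,

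$$e^{U_n}\le\tfrac12\big(e^{2U^{(1)}}+e^{2U^{(2)}}\big).$$

By (1), $\operatorname{Var}_Qg\ge0.08e^{-4}$. So (5), with $\phi(y)=e^{-|y|}$, shows that the conditional expectation of $e^{-|Y|}$ given either part is at most $C/\lambda$. Apply this to each of the two terms. ∎

For any distribution $Q$, let $S_m^Q(h)=\sum_{i\le m}(h(X_i)-Qh)$, and put

$$W_m(L,A)=\max_{x,y\in A}S_m^Q(L_x-L_y),\qquad M(A)=\sup_{Q\le e^4F}\ \max_{m\le n}E_Qe^{4\theta W_m(G,A)}.$$

**Lemma 2.3.** *For either sign,*

$$q(A)\le CM(A)\lambda^{-1}\exp\Big(-2\lambda^2-\frac{\lambda^2}{16}\min_{x\in A}\Delta(h_x)\Big).$$

**Proof.** Let $g$ maximize $\Lambda$ among the $h_x$, $x\in A$, and tilt at $g$. By Jensen's inequality,

$$0\ge\Lambda(h_x)-\Lambda(g)=\log Qe^{\theta(h_x-g)}-\theta F(h_x-g)\ge\theta(Q-F)(h_x-g).$$

Consequently

$$0\le U_m:=\theta\max_{x\in A}S_m(h_x-g)\le\theta W_m(G,A).\tag{6}$$

The event defining $q(A)$ is $\{Y+U_n>0\}$, and on it $-Y\le-|Y|+2U_n$. By (2) and (4),

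$$q(A)\le e^{-2\lambda^2-\lambda^2\Delta(g)/8}E_Qe^{-|Y|+2U_n}.$$

If $\Delta(g)\le0.01$, apply Lemma 2.2. Otherwise bound the expectation by $M(A)$ and use $e^{-\lambda^2\Delta(g)/16}\le C/\lambda$. ∎

Let $L$ be right continuous and of bounded variation. If $A$ has least point $x$ and greatest point $y$, define its *$L$-length* by

$$\ell(L,A)=\int|dL|\big((x-u,y-u]\big)\,dF(u).$$

This is the mass given to $(x,y]$ by the measure $|dL|*F$. It is therefore at most the total variation of $L$. Moreover, $A$ can be cut into at most $1+\ell(L,A)/\epsilon$ sets of consecutive points, each of $L$-length at most $\epsilon$.

**Lemma 2.4.** *Suppose that $|L_x-L_y|\le\eta\le1$ for all $x,y\in A$, and that $\eta\,\ell(L,A)\le\tau^2\lambda^{-2}$. Then for $Q\le e^4F$, $m\le n$ and $t>0$,*

$$\log E_Qe^{t\theta W_m(L,A)}\le C_t(\tau+\tau^2),$$

*where $C_t$ depends only on $t$.*

**Proof.** We use two known inequalities for a finite class of functions $e$. First, suppose that the class has an envelope of $L_2(Q)$ norm at most $\sigma$, and is covered by $N(\epsilon)$ brackets of $L_2(Q)$ size $\epsilon$. Then ([15], Theorem 2.14.2)

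$$E_Q\max_e|S_m^Q(e)|\le Cm^{1/2}\int_0^\sigma(1+\log N(\epsilon))^{1/2}d\epsilon.$$

Second, suppose that $e-Qe\le1$ and $\operatorname{Var}_Qe\le\sigma^2$, and let $Z=\max_eS_m^Q(e)$. Then for $s\ge0$ (Bousquet [4]; [3], Theorem 12.5)

$$\log E_Qe^{sZ}\le sE_QZ+(m\sigma^2+2E_QZ)(e^s-1-s).$$

Take $\sigma=e^2\tau/\lambda$. For any $A'\subset A$,

$$Q\big(\max_{x\in A'}L_x-\min_{x\in A'}L_x\big)^2\le e^4\eta\,\ell(L,A').$$

Thus the class $\{L_x-L_{\min A}:x\in A\}$ has an envelope of norm at most $\sigma$, and $N(\epsilon)\le1+\sigma^2/\epsilon^2$. The first inequality gives $\theta E_QW_m\le C\theta\sigma n^{1/2}\le C\tau$. Apply the second to $Z=W_m/2$ with $s=2t\theta$, noting that $e^s-1-s\le C_t\theta^2$. ∎

We turn to lower bounds. Call a centered Gaussian process $Z$ *attainable* if each of its finite-dimensional covariance matrices is a limit of covariance matrices of vectors $(G(x_1-X),\dots,G(x_N-X))$. Both the points and the law of $X$ may vary. If $Z$ is attainable and has a finite index set or continuous paths, the central limit theorem gives

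$$T(\lambda)\ge P\{\sup|Z|>\lambda\}.\tag{7}$$

**Lemma 2.5.** *For every $K$ and every $\lambda>0$, $T(\lambda)\ge P\{\chi_{J+1}>2\lambda\}$.*

**Proof.** Give mass $\frac12$ to each of two points at which $G_0$ is close to 0 and to 1, respectively. This shows that a normal variable of variance $\frac14$ is attainable, which settles the case $J=0$.

Let $\xi$ be uniform on $[0,1]$. If $G$ has a full jump at $t_0$, take $X=\epsilon\xi-t_0$. As $\epsilon\to0$, $G(\epsilon x-X)$ tends to $1\{\xi\le x\}$ or to its complement. So the Brownian bridge is attainable. Its maximum exceeds $\lambda$ with probability $e^{-2\lambda^2}=P\{\chi_2>2\lambda\}$.

If $G$ has opposite full jumps at $t_0$ and $t_1$, let $X$ be $\epsilon\xi-t_0$ or $\epsilon\xi-t_1$ with equal probabilities. The limiting covariance on $[0,1]$ is $\frac14(1-2|x-y|)$. This is the covariance of

$$Z^*(x)=B(x)-\tfrac12B(1),$$

where $B$ is standard Brownian motion; the same process underlies Ajne's test [1]. By the reflection principle, $2\max Z^*=2\max B-B(1)$ has the law of $\chi_3$. ∎

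**Theorem 2.6.** *There is a universal constant $C$ such that, for every $K$ and every $\lambda\ge1$,*

$$T(\lambda)\le CV\lambda e^{-2\lambda^2}.$$

*Conversely, for every $v\ge2$ and $\lambda\ge1$ there is an infinitely differentiable, compactly supported probability density $K$ with $V\le v$ and*

$$T(\lambda)\ge C^{-1}\min\{1,v\lambda e^{-2\lambda^2}\}.$$

**Proof.** Cut $A$ into at most $1+V\lambda^2$ sets of $G$-length at most $\lambda^{-2}$. Each has $M\le C$ by Lemma 2.4, and Lemma 2.3 gives the upper bound.

For the converse we first construct an indicator $G$. If $v<6$, take $G=1_{[0,1)}$, $X$ uniform on $[0,2]$, and $1\le x\le2$. This gives the covariance of $Z^*$, and $P\{\chi_3>2\lambda\}\ge\lambda e^{-2\lambda^2}$.

If $v\ge6$ we use a shift-register sequence [7]. Let $N=2^d-1$ be as large as possible subject to $2N\le v$. Let $\alpha$ generate the multiplicative group of the field with $2^d$ elements, and let $\varphi$ be a nonzero linear map from this field to the field $\{0,1\}$. Put $G=\varphi(\alpha^i)$ on $[i,i+1)$ for $0\le i<2N$, and $G=0$ elsewhere. Its variation is at most $2N$. Let $X$ be uniform on $[0,N]$ with probability $N/(N+1)$, and equal to $4N$ otherwise.

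For $x,y\in[N,2N-1]$, the covariance of $G(x-X)$ and $G(y-X)$ depends only on $y-x$ and is linear between integers. When $y-x$ is an integer $l$, the pair has the law of $(\varphi(\zeta),\varphi(\alpha^l\zeta))$, with $\zeta$ uniform on the field. For $1\le l<N$ these are independent fair bits. Hence the covariance is $\frac14(1-|x-y|)^+$.

The corresponding Gaussian process has independent restrictions to $(N-1)/2$ unit intervals. Each is a time-rescaled copy of $Z^*$ on $[0,\frac12]$. Since $Z^*$ is stationary on $[0,1]$, each exceeds $\lambda$ with probability at least $\frac12\lambda e^{-2\lambda^2}$. This gives the stated order.

Finally, convolve $G$ with a smooth density of small support. The range becomes $[0,1]$, the variation does not increase, and the covariances above converge as the support shrinks. Normalizing the integral to one does not affect $T$. ∎

**3. The power of $\lambda$ for a given kernel.** From now on constants may depend on the kernel, but never on $n$, $F$, $A$ or $\lambda$. A function is *piecewise monotone* if finitely many points divide the line into intervals on which it is monotone. We show that, unless $J=2$, few of the pieces used above can have small $\Delta$.

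**Lemma 3.1.** *Let $L:\mathbb R\to[0,1]$ be right continuous and piecewise monotone, with no jump from 1 to 0. Put $\beta=L(1-L)$. There are $\rho_0>0$ and $C$ such that, whenever $0<t-s\le\rho_0$, the negative variation of $L$ on $(s,t]$ is at most $C(\beta(s)+\beta(t))$. The same holds for the positive variation if there is no jump from 0 to 1.*

**Proof.** There are $\rho_0,\kappa>0$ such that $L(s)-L(t)\le1-\kappa$ for $0<t-s\le\rho_0$. Otherwise a subsequence of such pairs, converging in $[-\infty,\infty]$, would produce a jump from 1 to 0. For $1\ge y\ge z\ge0$ we have $y(1-y)+z(1-z)\ge(y-z)(1-y+z)$. Therefore

$$(L(s)-L(t))^+\le(\beta(s)+\beta(t))/\kappa.\tag{8}$$

This proves the claim when $(s,t]$ contains no dividing point.

After decreasing $\rho_0$, the only other case is that it contains exactly one, say $t_0$. The negative variation is then

$$(L(s)-L(t_0-))^++(L(t_0-)-L(t_0))^++(L(t_0)-L(t))^+.$$

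If $L(t_0-)$ or $L(t_0)$ lies in $(0,1)$, then $\beta(s)+\beta(t)$ is bounded below for small $\rho_0$, and we are done. If both lie in $\{0,1\}$, the middle term vanishes and (8) bounds the other two. The last assertion follows by considering $1-L$. ∎

**Lemma 3.2.** *Let $J\le1$. Let $L:\mathbb R\to[0,1]$ be right continuous and piecewise monotone, with $|G-L|\le2G(1-G)$. Suppose that $L$ has jumps of size one only in directions in which $G$ has them. If $i\ge1$ and $\Delta(h_x)\le i\lambda^{-2}$ on $A$, then $A$ can be cut into at most $Ci\lambda^J$ sets of $L$-length at most $\lambda^{-2}$. Here $C$ depends only on $G$ and $L$.*

**Proof.** Put $\delta=i\lambda^{-2}$. If $\delta>0.01$, then $C\lambda^2\le100Ci$ sets suffice.

Otherwise choose $z$ so that $|G(t)-G(\infty)|\le\frac15$ for $|t|>z$. By (1), $F$ gives mass at least $0.04$ to $[x-z,x+z]$ for every $x\in A$. So $A$ is covered by 25 intervals of length $4z$, and it splits into a bounded number of sets $A'$ of diameter at most $\rho_0$.

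Let $x\le y$ be the extreme points of one such set. Note that $L(1-L)\le3G(1-G)$. If $J=0$, we integrate both assertions of Lemma 3.1, with $s=x-u$ and $t=y-u$, and obtain

$$\ell(L,A')\le C\delta.\tag{9}$$

If $J=1$, one of the two variations has integral at most $C\delta$. The difference of the two integrals has absolute value $|FL_y-FL_x|\le2\delta^{1/2}+4\delta$. Hence $\ell(L,A')\le C\delta^{1/2}$. In both cases $1+\lambda^2\ell(L,A')\le Ci\lambda^J$. ∎

**Lemma 3.3.** *Let $J\le1$, $\epsilon>0$ and $i\ge1$. If $i-1\le\lambda^2\Delta(h_x)<i$ on $A$, then*

$$q(A)\le C_\epsilon\,ie^{-i/32}\lambda^{J-1+\epsilon}e^{-2\lambda^2}.$$

*If $K$ is piecewise monotone, this holds with $\epsilon=0$.*

**Proof.** In the piecewise monotone case, apply Lemma 3.2 with $L=G$, followed by Lemmas 2.3 and 2.4.

In general, fix $t\ge\max(1,1/\epsilon)$ and a small $\eta>0$. Choose a right continuous step function, with finitely many steps, that is uniformly within $\eta$ of $G$. Replace its values by 0 where they are at most $2\eta$, and by 1 where they are at least $1-2\eta$. Call the result $L$, and put $R=G-L$. Then

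$$|R|\le3\eta,\qquad|R|\le\min(G,1-G)\le2G(1-G).$$

In a direction in which $G$ has no full jump, its jumps are bounded away from one. So Lemma 3.2 applies to $L$ when $\eta$ is small. By Lemma 2.3, it remains to show that each resulting set $A'$ has $M(A')\le C\lambda^\epsilon e^{i/32}$.

Put $N_m=\max_{x\in A}|S_m^Q(R_x)|$, where $Q\le e^4F$. For $x\in A$ we have $QR_x^2\le6e^4\eta i\lambda^{-2}$. If $768t\eta\le1$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$E_Q\exp(32t\theta|S_m^Q(R_x)|)\le2\exp(C_0t^2\eta i),$$

with $C_0$ universal. Cut $A$ into at most $C\lambda^2$ sets of $R$-length at most $\lambda^{-2}$. On each, combine this bound at one point with Lemma 2.4, using the Cauchy–Schwarz inequality. Summing over the sets,

$$E_Qe^{16t\theta N_m}\le C\lambda^2\exp(C_0t^2\eta i).$$

Now $W_m(G,A')\le W_m(L,A')+2N_m$. Lemma 2.4 and the inequalities of Cauchy–Schwarz and Jensen yield

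$$M(A')\le C\big(\lambda^2\exp(C_0t^2\eta i)\big)^{1/(2t)}.$$

Taking $C_0t\eta\le\frac1{16}$ completes the proof. ∎

**Theorem 3.4.** *For every $K$ and every $\epsilon>0$ there are positive constants $c$ and $C$ such that*

$$c\lambda^{J-1}e^{-2\lambda^2}\le T(\lambda)\le C\lambda^{J-1+\epsilon}e^{-2\lambda^2}\qquad(\lambda\ge1).$$

*If $K$ is piecewise monotone, or if $J=2$, this holds with $\epsilon=0$.*

**Proof.** The lower bound follows from Lemma 2.5. For $J=2$ the upper bound is in Theorem 2.6. For $J\le1$, sum the bound of Lemma 3.3 over $i=1,2,\dots$. ∎

**Corollary 3.5.** *For every continuous $K$ there is a constant $C(K)$ such that, for all $n$, $a$, $F$ and $\epsilon>0$,*

$$P_F\{\sup_x|f_n^{(r)}(x)-Ef_n^{(r)}(x)|>\epsilon\}\le C(K)\exp(-2n\epsilon^2a^{2r+2}/\omega^2).$$

*The coefficient 2 cannot be increased for any $K$. For piecewise monotone $K$, continuous or not, such a constant exists if and only if $J\le1$.*

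This is Lemma 2.2 of [13] with the total variation replaced by $\omega$. By Theorem 2.6, the constant can no longer be universal. We next show that $\epsilon$ cannot be removed from Theorem 3.4.

**Theorem 3.6.** *Let $\epsilon(\lambda)\to0$ as $\lambda\to\infty$. There is a continuous probability density $K$, with $V=4$ and a unique maximum point, such that*

$$T(\lambda)\ge\lambda^{-1+\epsilon(\lambda)}e^{-2\lambda^2}$$

*for an unbounded set of $\lambda$.*

**Proof.** Let $K$ be proportional to

$$G(t)=(1-|t|)^++\sum_{j\ge1}2^{-j}(1-|t-4j|/w_j)^+,$$

where the $w_j\in(0,1]$ are to be chosen. Fix $j$, and put $\eta=2^{-j}$ and $N=\lceil8\lambda^2/\log\lambda\rceil$. Suppose $Nw_j\le1$, and let $x_i=iw_j$ for $1\le i\le N$. Let $F$ have mass $\frac12$ at 0 and mass $1/(2N)$ at each $x_i-4j$.

The function $G_{x_i}$ equals $1-iw_j$ at 0, equals $\eta$ at $x_i-4j$, and vanishes at the other atoms. As $w_j\to0$, the covariance matrix of these functions tends to that of

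$$Z_i=(1-\eta/N)Z_0+\eta(2N)^{-1/2}(\xi_i-\bar\xi),\qquad1\le i\le N.$$

Here $2Z_0,\xi_1,\dots,\xi_N$ are independent standard normal variables, and $\bar\xi$ is the mean of the $\xi_i$.

With probability tending to one as $\lambda\to\infty$, $\max_i(\xi_i-\bar\xi)\ge(\log N)^{1/2}$. On this event, $\max_iZ_i>\lambda$ as soon as $Z_0$ exceeds

$$\frac{\lambda-\eta((\log N)/(2N))^{1/2}}{1-\eta/N}=\lambda-\big(8^{-1/2}-8^{-1}+o(1)\big)\frac{\eta\log\lambda}{\lambda}.$$

Since $8^{-1/2}-8^{-1}>\frac15$, for all large $\lambda$ we have

$$P\{\max_iZ_i>\lambda\}\ge c\lambda^{-1+4\eta/5}e^{-2\lambda^2}>\lambda^{-1+\eta/2}e^{-2\lambda^2}.$$

Choose such a $\lambda=\lambda_j\ge j$ with $\epsilon(\lambda_j)\le\eta/2$. Then choose $w_j$ so small that the strict inequality holds for the actual covariance matrix, which does not involve the other widths. Now apply (7). ∎

**4. Exact asymptotics for the usual kernels.** We consider four classes.

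(i) $K$ is continuous, piecewise monotone and nonnegative, and has a unique maximum point.

(ii) $K$ vanishes on $(-\infty,0)$, is nonincreasing on $[0,\infty)$, and satisfies $K(t)<K(0)$ for $t>0$.

(iii) $K=1_{[0,1)}$.

(iv) $K$ is continuous and piecewise monotone, takes both signs, and has a unique maximum point and a unique minimum point.

Here $J=0,1,2,0$ respectively. Let $\Psi$ be the standard normal upper tail, so that $\Psi(2\lambda)\sim e^{-2\lambda^2}/(2\lambda\sqrt{2\pi})$.

Limits are taken along an arbitrary sequence of choices of $(\lambda,n,F,A)$ with $\lambda\to\infty$. The estimates below are therefore uniform over the pieces to which we apply them. Observe that $\Delta(g)\to0$ forces $\theta\to0$, $Fg\to\frac12$ and $\operatorname{Var}_Fg\to\frac14$.

**Lemma 4.1.** *Let $g=h_{x_0}$, where $x_0\in A$ and $\Delta(g)\to0$, and tilt at $g$. Suppose that $h_x-g=d_x+e_x$ for $x\in A$, with $d_x,e_x$ bounded and $d_{x_0}=e_{x_0}=0$. Suppose also that all $d_x$ vanish outside one set $\Gamma$ with $F(\Gamma)=O(\lambda^{-2})$. Put*

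$$U_m=\theta\max_{x\in A}S_m(d_x),\qquad U_m'=\theta\max_{x\in A}S_m(e_x).$$

*If, for every $t>0$, $\max_{m\le n}E_Qe^{tU_m}=O(1)$ and $\max_{m\le n}E_Qe^{tU_m'}\to1$, then*

$$q(A)\le\big(E_Qe^{U_n}+o(1)\big)\Psi(2\lambda)e^{n\Lambda(g)-2\lambda^2}.$$

**Proof.** By (4), we must estimate $E_Q(e^{-Y};Y+U_n+U_n'>0)$. Fix $\epsilon\in(0,1)$ and $t>0$. The part on which $U_n'>\epsilon$ is at most

$$e^{-t\epsilon}E_Q\exp\big(-|Y|+2U_n+(2+t)U_n'\big).$$

By Lemma 2.2 and the Cauchy–Schwarz inequality, this is at most $(C+o(1))e^{-t\epsilon}/\lambda$, with $C$ independent of $t$. As $t$ is arbitrary, this part is $o(1/\lambda)$.

The remaining part is at most $E_Q(e^{-Y};Y>-U_n-\epsilon)$. The probability that more than $\epsilon n$ observations fall in $\Gamma$ is $O(\lambda^{-2})$. By Hölder's inequality, that event contributes $O(\lambda^{-3/2})$.

Off that event, condition on the indices and values of the observations in $\Gamma$. They determine $U_n$. The other observations are independent with law $Q(\cdot\mid\Gamma^c)$, under which the variance of $g$ tends to $\frac14$. Apply (5) with $\phi(y)=e^{-y}1\{y>-U_n-\epsilon\}$. Since $n^{-1/2}=o(1/\lambda)$, the conditional expectation is at most

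$$\frac{(1+o(1))e^{U_n+\epsilon}}{2\lambda(2\pi(1-\epsilon))^{1/2}}.$$

Take expectations and let $\epsilon\to0$. ∎

In case (ii) write $G=G^*-L$, where $G^*=1_{[0,\infty)}$, so that $L$ is nondecreasing. In case (iii) put $G^*=G$ and $L=0$.

**Lemma 4.2.** *Assume (ii) or (iii), and fix $b>0$. Suppose that*

$$\max_{x\in A}\Delta(h_x)\to0,\qquad\ell(G^*,A)\le b\lambda^{-2},\qquad\ell(L,A)\le\lambda^{-5/2}.$$

*Then, with $x_0=\min A$,*

$$q(A)\le\big(8b+4b^{1/2}+2+o(1)\big)\Psi(2\lambda)e^{n\Lambda(h_{x_0})-2\lambda^2}.$$

**Proof.** In Lemma 4.1 take $d_x=\pm(G^*_x-G^*_{x_0})$ and $e_x=\mp(L_x-L_{x_0})$, according to the sign. We have $\theta n|(Q-F)e_x|=O(\lambda^{-1/2})$. So Lemma 2.4, with $\tau^2=\lambda^{-1/2}$, gives the hypothesis on $U_m'$.

In case (iii), $A$ has diameter less than one for large $\lambda$. Otherwise $(x_0,\max A]$, which has mass $O(\lambda^{-2})$, would contain $(\max A-1,\max A]$, whose mass tends to $\frac12$.

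It follows in both cases that the sets $\{d_x\ne0\}$ increase with $x$. On these sets $g$ takes only the values 0 and 1, and $d_x=1-2g$. Put $s(x)=16\lambda^2F|d_x|\le16b$. Since $dQ/dF=1+\theta(g-\frac12)+o(\theta)$ uniformly,

$$\theta n(Q-F)d_x=-(\tfrac12+o(1))s(x).\tag{10}$$

This is nonpositive for large $\lambda$, so Lemma 2.4 gives the hypothesis on $U_m$.

Split atoms by means of an independent uniform variable. The sets $\{d_x\ne0\}$ can then be embedded in an increasing family $\Gamma_s$, $0\le s\le s(\max A)$, with $F(\Gamma_s)=s/(16\lambda^2)$. Pass to a subsequence on which $s(\max A)$ converges, and consider the process

$$s\mapsto\theta S_n^Q\big((1-2g)1_{\Gamma_s}\big),$$

stopped at $s(\max A)$. Its summands are bounded by $2\theta\to0$, and its covariance before stopping is $\min(s,s')+o(1)$. Its increments $\xi,\xi'$ over $[s_1,s]$ and $[s,s_2]$ come from disjoint sets, so expanding the product gives $E_Q\xi^2\xi'^2\le C(s-s_1)(s_2-s)$. By Lindeberg's theorem and this tightness criterion ([2], Theorem 13.5), the process converges weakly to Brownian motion stopped at a time not exceeding $16b$.

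Using (10) and uniform integrability, we obtain

$$\limsup E_Qe^{U_n}\le E\exp\Big(\max_{s\le16b}(B(s)-s/2)\Big).$$

The last maximum exceeds $y>0$ with probability

$$\Psi\Big(\frac{y+8b}{4b^{1/2}}\Big)+e^{-y}\Psi\Big(\frac{y-8b}{4b^{1/2}}\Big).$$

Integrating against $e^y\,dy$ shows that the expectation is at most

$$1+Ee^{B(16b)-8b}+E(B(16b)+8b)^+\le2+8b+4b^{1/2}.\qquad∎$$

**Theorem 4.3.** *As $\lambda\to\infty$,*

$$T(\lambda)\sim2P\{\chi_{J+1}>2\lambda\}$$

*in cases (i), (ii) and (iii). In case (iv), $T(\lambda)\sim P\{\chi_1>2\lambda\}$.*

**Proof.** We begin with the lower bounds. Case (iv) is contained in Lemma 2.5. In case (ii) the Brownian bridge is attainable, and its two-sided tail is asymptotic to $2e^{-2\lambda^2}$.

In case (iii), $Z^*$ is attainable. If $\max Z^*>\lambda$ and $\min Z^*<-\lambda$, then the range of $B$ on $[0,1]$ exceeds $2\lambda$. By Lévy's theorem, the greatest rise and the greatest fall of $B$ each have the law of $\max|B|$. So this event has probability at most $8\Psi(2\lambda)$, which is negligible beside $P\{\chi_3>2\lambda\}\sim8\lambda^2\Psi(2\lambda)$.

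In case (i), let $\delta=\lambda^{-3/2}$, and place masses $\frac12-\delta$, $\frac12-\delta$ and $2\delta$ at three points far apart. Center the maximum of the kernel at each of the first two. This gives an attainable pair $(Z_1,Z_2)$ with

$$\operatorname{Var}Z_j=\tfrac14-\delta^2,\qquad\operatorname{Var}\tfrac12(Z_1\pm Z_2)\le\tfrac14-\tfrac12\delta.$$

Each event $\{|Z_j|>\lambda\}$ has probability asymptotic to $2\Psi(2\lambda)$. On their intersection one of $\frac12|Z_1\pm Z_2|$ exceeds $\lambda$, and this has probability $o(\Psi(2\lambda))$. Hence $T(\lambda)\ge(4+o(1))\Psi(2\lambda)$.

*Upper bound in case (iii).* By Lemmas 2.3 and 2.4, the points with $\Delta(h_x)\ge1/\lambda$ contribute $O(\lambda e^{-2\lambda^2-\lambda/16})$ and may be discarded. Let $x\le y$ be the extreme points of the remaining set $A$. Then

$$\ell(G,A)=F(y)-F(x)+F(y-1)-F(x-1)\le(1-FG_x)+(1-FG_y)=1+o(1).$$

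So $(1+o(1))\lambda^2/b$ pieces as in Lemma 4.2 suffice for each sign. Summing, and then letting $b\to\infty$, gives $T(\lambda)\le(16+o(1))\lambda^2\Psi(2\lambda)$, as required.

In the other three cases fix an integer $I$. By Lemma 3.3, the points with $\lambda^2\Delta(h_x)\ge I$ contribute at most $\epsilon_I\lambda^{J-1}e^{-2\lambda^2}$, where $\epsilon_I\to0$ as $I\to\infty$. We discard these points for each sign. Let $A^*$ be the union of the two sets that remain. Uniformly for $x\in A^*$,

$$F(G_x(1-G_x))=O(\lambda^{-2}),\qquad FG_x\to\tfrac12.\tag{11}$$

*Upper bound in cases (i) and (iv).* Let $t_1$ be the maximum point of $G$. Outside any neighborhood of $t_1$, $G$ is bounded away from one. By (11), there is a sequence $\rho\to0$ such that $F$ has mass at least $0.4$ within $\rho$ of $x-t_1$, for every $x\in A^*$. Thus $A^*$ has no three points at mutual distances exceeding $2\rho$. It therefore splits into at most two sets of diameter at most $4\rho$.

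In case (iv) there is likewise mass $0.4$ within $\rho$ of $x-t_0$, where $t_0$ is the minimum point. Two points of $A^*$ more than $2\rho$ apart would give three disjoint intervals of mass at least $0.4$. So in this case one set suffices.

By (9), each set has $G$-length $O(\lambda^{-2})$. By uniform continuity, Lemma 2.4 applies to it with $\eta\to0$, and hence with $\tau\to0$. For each sign, apply Lemma 4.1 to the retained points of the set, with $d_x=0$ and with $g$ maximizing $\Lambda$. Its hypothesis follows from (6). Each set and each sign thus contributes at most $(1+o(1))\Psi(2\lambda)$. The totals are asymptotically $4\Psi(2\lambda)$ and $2\Psi(2\lambda)$, as required.

*Upper bound in case (ii).* If $z>0$ and $G(z)>0$, then $|G-1_{[0,z)}|\le C_zG(1-G)$. Fix $\rho>0$ with $G(2\rho)>0$. By (11), for $x\in A^*$,

$$FG_x=F((x-z,x])+O(\lambda^{-2}),\qquad z=\rho/2,\ \rho,\ 2\rho.\tag{12}$$

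No two points $x<y$ of $A^*$ satisfy $\rho/2\le y-x\le\rho$. Otherwise $(y-2\rho,y]$ would contain the disjoint intervals $(x-\rho,x]$ and $(y-\rho/2,y]$, while all three have mass tending to $\frac12$.

Hence $A^*$ falls into clusters of diameter less than $\rho/2$, at distances greater than $\rho$ from each other. By (12) there are at most two clusters. Let $m_j$ be the maximum of $FG_x$ on the $j$th. When there are two,

$$m_1+m_2\le1+O(\lambda^{-2}).\tag{13}$$

For $x<y$ in one cluster, $(y-\rho,y]\subset(x-\rho,y]\subset(y-2\rho,y]$. So (12) gives

$$FG_y-FG_x=F(y)-F(x)+O(\lambda^{-2}).$$

Since $G=G^*-L$ with $L$ nondecreasing, the cluster has $L$-length $O(\lambda^{-2})$. Also $FG_x=F(x)-c_j+O(\lambda^{-2})$ on it, for some constant $c_j$.

For each sign, group the retained points of the cluster by the integer part of $\lambda^2(F(x)-c_j)/b$. Make $O(\lambda^{1/2})$ further cuts, so that every piece has $L$-length at most $\lambda^{-5/2}$. Lemma 4.2 then applies to every piece.

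By (3), the last factor in that lemma is at most $(1+o(1))\psi(Fh_{x_0})$, where $\psi(p)=\exp(-8\lambda^2(p-p_\theta)^2)$. Since $\psi$ has total variation 2, the sum of $\psi(Fh_{x_0})$ over the pieces of the $j$th cluster and over both signs is at most

$$\frac{\lambda^2}{b}\int_{-\infty}^{m_j}\big(\psi(p)+\psi(1-p)\big)\,dp+O(\lambda^{1/2}).$$

The integrand is symmetric about $\frac12$, and its integral over the line is $(\pi/2)^{1/2}/\lambda$. By (13), the integrals for the clusters add up to at most $(1+o(1))(\pi/2)^{1/2}/\lambda$. The total probability is therefore at most

$$(1+o(1))\,\frac{8b+4b^{1/2}+2}{b}\,(\pi/2)^{1/2}\lambda\Psi(2\lambda).$$

Letting $b\to\infty$ and $I\to\infty$ gives $T(\lambda)\le(2+o(1))e^{-2\lambda^2}$. ∎
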